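\documentclass[oneside,reqno,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{alg}[thm]{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title[Distributed Dykstra: hitting time and mixing time]{Distributed
Dykstra's algorithms for randomly translated sets: from the hitting time
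to the mixing time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{68Q25, 68W15, 90C25, 65K05}
\keywords{Distributed optimization, Dykstra's algorithm, linear convergence,
effective resistance, Helly's theorem}

\begin{abstract}
We compare the cost of projecting onto an intersection of privately held
convex sets with the cost of averaged consensus. The sets are arbitrary closed
convex sets, each translated by a small Gaussian vector, and our bounds apply
when the translates still meet within a given distance of the point to be
projected. In fixed dimension at least two, on every connected network of
bounded degree, the number of rounds per digit that the distributed Dykstra's
algorithm needs for the worst sets is the hitting time of the network, up to
logarithmic factors. We give a parameter-free reweighting of the algorithm,
run in synchronized phases, that needs only the mixing time, up to logarithmic
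factors. On expanders with $n$ agents the cost falls from order $n$ to a power
of $\log n$. The upper bounds are polynomial in the dimension and hold for all
nonnegative closed convex functions. The bound for the new algorithm extends to
smooth strongly convex local objectives accessed through gradients.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $G=(V,E)$ be a connected graph whose $n\geq2$ vertices are agents. Agent
$i$ knows a point $\bar x_i\in\R^m$ and a proper closed convex function
$f_i:\R^m\to[0,\infty]$. By exchanging vectors with their neighbors, the agents
wish to solve
\begin{equation}\label{eq:P}
\min_{x\in\R^m}\ \sum_{i\in V}\Big[f_i(x)+\tfrac12\|x-\bar x_i\|^2\Big].
\end{equation}
In the main example, $f_i$ is the indicator function $\delta_{C_i}$ of a closed
convex set, and the solution is the projection of the mean of the $\bar x_i$
onto $\cap_{i\in V}C_i$. If every $f_i$ vanishes, \eqref{eq:P} is the averaged
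consensus problem.

\subsection{A review of the distributed algorithm}

Dykstra's algorithm \cite{Dyk83,BD86} is block coordinate ascent on a dual
problem \cite{Han88,GM89}. Pang \cite{Pan19} used this to design a
deterministic, asynchronous and decentralized method for \eqref{eq:P}. It
interleaves two operations: one agent takes a corrected proximal step, or two
neighbors average their estimates. He proved linear convergence for smooth
functions in \cite{Pan18a}. In \cite{Pan18b} he proved asymptotic linear
convergence for sets that satisfy several regularity and nondegeneracy
conditions at the solution.

The motivation in \cite{Pan18b} is that many distributed optimization methods
call averaged consensus as a subroutine, and that a linearly convergent
distributed projection could play the same role for constrained problems. This
raises a quantitative question. \emph{On a large network, can private
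constraints be handled at about the cost of averaging?}

\subsection{Known results on linear convergence}

Dykstra's algorithm converges linearly for halfspaces \cite{DH94}. Wang and
Pong \cite{WP24} prove linear convergence for $C^{1,1}$-cone reducible sets,
under a relative interior condition and a genericity condition on the point
being projected. Park \cite{Par26} characterizes the contraction factor of the
dual objective. For decentralized problems with agent-specific nonsmooth terms,
linear rates are known under additional regularity (see for example
\cite{YX26}). Alghunaim, Ryu, Yuan and Sayed \cite{ARYS21} show that no method
based on gradients and proximal maps has a linear rate on all such problems in
all dimensions.

One way to exclude degenerate instances without restricting the shape of the
sets is to perturb the data, as in smoothed analysis \cite{ST04}. That generic
linear perturbations create quadratic growth is a classical consequence of
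Alexandrov's theorem. See \cite{DIL16} for this circle of ideas and \cite{SW90}
for a quantitative form for convex bodies. Smoothed bounds that are logarithmic
in the accuracy appear in \cite{AS24} for zero-sum games and in \cite{CC26} for
perturbed convex objectives. We know of no earlier result that determines how
the rate for general convex sets depends on the network.

\subsection{Contributions of this paper}

We answer the question above for randomly translated data. The answer is no for
the distributed Dykstra's algorithm, and yes after a simple change to it.

Let $\cR$ be the largest effective resistance between two vertices of $G$, and
let $\gamma$ be the spectral gap of its Laplacian. For bounded degree, $n\cR$
is comparable to the maximal hitting time of the random walk on $G$
\cite{CRRST96}, while the mixing time is $1/\gamma$ up to a logarithmic factor.
Translate each $f_i$ by an independent $N(0,\sigma^2I)$ vector. Except on an
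event of probability $\eta$, the upper bounds below hold whenever the
translated problem has value at most $nR^2/2$, where $R\geq\sigma$. For sets
with all $\bar x_i=\bar x$, this means that the translates have a common point
within distance $R$ of $\bar x$. In this summary we suppress polynomial factors
in $m$ and in the number of steps that an agent takes per round.

\begin{enumerate}
\item The distributed Dykstra's algorithm gains a digit of accuracy every
\[
O\big(n\cR\,(R/\sigma\eta)^2\log^3n\big)\quad\text{rounds}
\]
(Corollary \ref{cor:main}). For $m\geq2$ and small $\sigma/R$ and $\eta$, this
is sharp up to the logarithms, on every graph and for every admissible order of
the steps (Theorem \ref{thm:lower}).

\item Suppose that each agent weights its proximal step by the size of its last
update relative to the network average. The resulting algorithm converges on
every feasible instance (Theorem \ref{thm:main}). On the translated problem it
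gains a digit every
\[
O\big(\gamma^{-1}(R/\sigma\eta)^2\log^6n\big)\quad\text{rounds}
\]
(Corollary \ref{cor:main}). It has no step size to tune, stores $O(m)$ numbers
per agent, and communicates only by pairwise averaging.

\item The second bound extends, with a further polynomial dependence on the
condition number, to smooth strongly convex local objectives accessed through
gradients (Theorem \ref{thm:grad}). This is the class of problems in the
impossibility result of \cite{ARYS21}.
\end{enumerate}

Up to logarithms, the network factor thus drops from $n$ to $1$ on expanders,
and from $n$ to $n^{2/d}$ on tori of dimension $d\geq3$.

The proofs rest on a deterministic intersection property, which measures the
effect of translating all the sets at once in the \emph{maximum} norm. There
are two main ideas. First, an agent whose residual is far above the average
doubles its weight, which cannot happen more than $O(\log n)$ times in a row.
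Hence average progress controls the largest residual. Second, Helly's theorem
shows that translating all $n$ functions costs little more than translating
them one at a time, with a loss that depends only on $m$
(Lemma \ref{lem:helly}). This is why the intersection property holds with only
logarithmic losses in $n$.

Parallel versions of Dykstra's algorithm with fixed weights go back to
\cite{GM89,IDP91}. Our weights are in the spirit of the reweighting schemes of
Lawson \cite{Law61} and Clarkson \cite{Cla95}, and of the adaptive sampling in
\cite{CQR15}. Helly's theorem is also the standard tool for counting the
constraints that determine a convex program \cite{CC05}.

Unlike the original algorithm, the reweighted one needs the agents to agree on
when a phase ends. We do not claim that the dependence on $m$ is optimal. We
also do not compare with methods that aggregate data exactly in order to
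simulate a centralized cutting plane algorithm.

\subsection{Notation}

Bold letters denote elements $\bx=(x_i)_{i\in V}$ of $[\R^m]^n$. The norm
$\|\cdot\|$ is Euclidean, and $\|\bx\|_\infty:=\max_i\|x_i\|$. An $n\times n$
matrix $W$ acts by $[W\bx]_i=\sum_jW_{ij}x_j$. The letter $C$ without a
subscript denotes an absolute constant that may change from line to line. We
use $\cR$ and $\gamma$ through their characterizations as the best constants in
\begin{equation}\label{eq:graph}
\max_{i,j}(\xi_i-\xi_j)^2\leq\cR\sum_{ij\in E}(\xi_i-\xi_j)^2,\qquad
\gamma\sum_i\xi_i^2\leq\sum_{ij\in E}(\xi_i-\xi_j)^2,
\end{equation}
where $\xi\in\R^n$ has mean zero. Summing over coordinates gives the same
inequalities for vectors. A \emph{$\sigma$-translation} is a random
$\ba\in[\R^m]^n$ with independent $N(0,\sigma^2)$ entries.

\section{Preliminaries}

Let $q(x):=\frac12\sum_i\|x-\bar x_i\|^2$, and define the value function
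\begin{equation}\label{eq:v}
v(\ba):=\min_{x\in\R^m}\ q(x)+\sum_{i\in V}f_i(x-a_i)\ \in[0,\infty].
\end{equation}
Since $q$ is coercive and the $f_i$ are closed and nonnegative, $v$ is convex
and lower semicontinuous. The \emph{problem translated by $\ba$} is
\eqref{eq:P} with $f_i(\cdot-a_i)$ in place of $f_i$. Its value function is
$v(\ba+\cdot)$. Whenever an algorithm is run, we assume that the problem at
hand has finite value, and we write $x^*$ for its solution.

Here is the intersection property. It is lifted in Section \ref{sec:lift}.

\begin{assumption}\label{ass:stable}
There are $K,M>0$ such that $v(0)\leq M$ and
\[
v(0)+v(2\bh)\leq2v(\bh)+K\|\bh\|_\infty^2
\quad\text{whenever }K\|\bh\|_\infty^2\leq M.
\]
\end{assumption}

We state the algorithm of \cite{Pan19,Pan18b} with one vertex or edge per step.
Steps involving disjoint agents may be taken simultaneously.

\begin{alg}[Distributed Dykstra's algorithm]\label{alg:plain}
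Start with $x_i=\bar x_i$ and $z_i=0$. Repeatedly take one of the following
steps.
\begin{itemize}
\item \emph{Vertex $i$.} Let
$p_i=\argmin_p f_i(p)+\frac12\|p-x_i-z_i\|^2$. Replace $(x_i,z_i)$ by
$(p_i,\,z_i+x_i-p_i)$.
\item \emph{Edge $ij$.} Replace both $x_i$ and $x_j$ by $\frac12(x_i+x_j)$.
\end{itemize}
\end{alg}

\begin{assumption}\label{ass:round}
The steps are grouped into consecutive rounds. In each round, every vertex and
every edge is chosen, and every agent takes part in at most $b$ steps.
\end{assumption}

The order is otherwise arbitrary and may depend on the iterates. Degrees are at
most $b$, so $\gamma\leq2b$. Testing the first inequality of \eqref{eq:graph}
on the indicator of a vertex gives $\cR\geq1/b$.

\begin{alg}[Self-weighted Dykstra's algorithm]\label{alg:new}
Start with $x_i^0=\bar x_i$, $z_i^0=\Delta_i^0=0\in\R^m$ and $d_i^0=0\in\R$.
Phase $k=1,2,\dots$ has two parts.
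\begin{enumerate}
\item The agents approximately average $m+1$ numbers each, using a matrix
$W_k$:
\[
\bx^k=W_k(\bx^{k-1}-\boldsymbol{\Delta}^{k-1}),\qquad \bar d^{\,k}=W_kd^{k-1}.
\]
\item With the convention $0/0=0$, each agent $i$ computes
\begin{align*}
w_i^k&=\tfrac13\big(1+d_i^{k-1}/\bar d_i^{\,k}\big),\\
p_i^k&=\argmin_p\ f_i(p)+\tfrac{w_i^k}{2}\big\|p-x_i^k-z_i^{k-1}/w_i^k\big\|^2,\\
\Delta_i^k&=w_i^k(x_i^k-p_i^k),\qquad z_i^k=z_i^{k-1}+\Delta_i^k,\qquad
d_i^k=\|\Delta_i^k\|.
\end{align*}
\end{enumerate}
\end{alg}

For sets, $p_i^k$ is a single projection onto $C_i$. Fixing $w_i^k=1$ would
give the vertex step of Algorithm \ref{alg:plain}. In both algorithms,
$z_i\in\partial f_i(p_i)$ for the most recent proximal point $p_i$.

\begin{assumption}\label{ass:mix}
The rows and columns of each $W_k$ sum to one, and
$|n[W_k]_{ij}-1|\leq\frac14$ for all $i,j$.
\end{assumption}

The next lemma describes the effect of one round.

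\begin{lem}\label{lem:round}
Consider one round of Algorithm \ref{alg:plain} under Assumption
\ref{ass:round}. Let $\cE$ be the sum over its steps of the squared norm of the
change in $\bx$, and let $p_j$ be any value taken by $x_j$ during the round. At
the end of the round, for all $i,j\in V$,
\[
\sum_{kl\in E}\|x_k-x_l\|^2\leq2b^2\cE,\qquad
\|x_i-x_j\|^2\leq2b^2\cR\cE,\qquad
\|x_i-p_j\|^2\leq6b^2\cR\cE .
\]
\end{lem}

\begin{proof}
Let $o_i$ be the length of the path of $x_i$ during the round. This path has at
most $b$ steps, so $\sum_io_i^2\leq b\cE$. If $kl\in E$, then $x_k=x_l$ at some
moment, so $\|x_k-x_l\|\leq o_k+o_l$ at the end. Degrees are at most $b$, which
gives the first bound. The second follows from \eqref{eq:graph}. For the third,
use also $\|x_j-p_j\|^2\leq b\cE\leq b^2\cR\cE$ and $(1+\sqrt2)^2<6$.
\end{proof}

\begin{rem}[Cost of a phase]\label{rem:phase}
Take all $f_i=0$, and let $\bx$ have mean zero. Edge steps are orthogonal
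projections, so a round lowers $\|\bx\|^2$ by exactly $\cE$. By Lemma
\ref{lem:round} and \eqref{eq:graph}, it divides $\|\bx\|^2$ by at least
$1+\gamma/(2b^2)\geq e^{\gamma/(4b^2)}$. Hence the matrix of
\[
\big\lceil8b^2\gamma^{-1}\log(4n)\big\rceil
\]
rounds of pairwise averaging is within $1/(4n)$ of exact averaging in operator
norm, and it satisfies Assumption \ref{ass:mix}. This number of rounds does not
depend on the final accuracy. Lemma \ref{lem:round} concerns a single round, so
our upper bounds also hold if the graph changes between rounds, with the worst
values of $\cR$ and $\gamma$.
\end{rem}

As in \cite{GM89,Pan18b}, we measure progress by the duality gap. Given $\bz$,
put $\hat x:=\frac1n\sum_i(\bar x_i-z_i)$ and
\begin{equation}\label{eq:Phi}
\Phi(\bz):=\frac n2\|\hat x-x^*\|^2+
\sum_i\big[f_i(x^*)+f_i^*(z_i)-\ip{z_i}{x^*}\big].
\end{equation}
Each bracket is nonnegative by the Fenchel--Young inequality. Expanding the
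square shows that
\begin{equation}\label{eq:Phi2}
\Phi(\bz)=\frac n2\|\hat x\|^2+\sum_if_i^*(z_i)+\text{constant}.
\end{equation}
Write $\hat x^0$ for the mean of the $\bar x_i$. Since $f_i^*(0)\leq0$, we have
\begin{equation}\label{eq:init}
\Phi(0)+\frac12\sum_i\|\bar x_i-\hat x^0\|^2=v(0)+\sum_if_i^*(0)\leq v(0).
\end{equation}

\begin{lem}\label{lem:gap}
Suppose $z_i\in\partial f_i(p_i)$ for all $i$, and let $h_i:=\hat x-p_i$. Then
\[
\Phi(\bz)=v(0)-v(\bh)-\ip{\bz}{\bh}.
\]
If Assumption \ref{ass:stable} holds and $\Phi(\bz)\leq M$, then
$\Phi(\bz)\leq K\|\bh\|_\infty^2$.
\end{lem}

\begin{proof}
Consider the dual value
\[
D:=\min_x\Big\{q(x)+\sum_i\ip{z_i}{x}\Big\}-\sum_if_i^*(z_i).
\]
The minimum is attained at $\hat x$, and the expression in braces is larger by
$\frac n2\|\hat x-x^*\|^2$ at $x^*$. So $\Phi(\bz)=v(0)-D$. The Fenchel--Young
inequality gives
\begin{equation}\label{eq:weak}
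v(\bh')\geq D-\ip{\bz}{\bh'}\quad\text{for all }\bh'.
\end{equation}
Equality holds for $\bh'=\bh$, as is seen by taking $x=\hat x$ in \eqref{eq:v}.
This proves the identity. Taking $\bh'=2\bh$ gives
$\Phi(\bz)\leq v(0)+v(2\bh)-2v(\bh)$. If $K\|\bh\|_\infty^2\leq M$, we apply
Assumption \ref{ass:stable}. Otherwise $\Phi(\bz)\leq M<K\|\bh\|_\infty^2$.
\end{proof}

\begin{rem}[Slater's condition is not enough]
Let $n=2$, $C_1=\{0\}\times\R$, $C_2=\{(s,t):t\geq|s|^{3/2}\}$ and
$\bar x_1=\bar x_2=(0,-1)$, so that $x^*=0$. For $s>0$, take $p_1=0$,
$p_2=(s,s^{3/2})$, $z_1=(-3\sqrt s,0)$ and $z_2=(3\sqrt s,-2)$. Then
$\Phi(\bz)=s^{3/2}$ and $\|\bh\|_\infty^2=s^2+s^3$. So Assumption
\ref{ass:stable} fails, although $C_1$ meets the interior of $C_2$. The gap
here grows only cubically away from its unique minimizer. In particular, the
quadratic growth stated under Slater's condition in the preprint \cite{NF19}
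needs a further hypothesis.
\end{rem}

\section{Main results}

We begin with the self-weighted algorithm. Since $v$ is a sum over $n$ agents,
$K/n$ and $M/n$ are the natural scales.

\begin{thm}[Self-weighted algorithm]\label{thm:main}
Run Algorithm \ref{alg:new} under Assumption \ref{ass:mix}, with
$v(0)<\infty$. Then $x_i^k\to x^*$ for all $i$. If Assumption \ref{ass:stable}
also holds, then for all $k\geq0$,
\begin{equation}\label{eq:rate}
\max_i\|x_i^{k+1}-x^*\|^2\leq\frac{4M}{n}
\Big(1-\frac1T\Big)^{\lfloor k/\ell\rfloor},
\end{equation}
where $\ell:=\lceil\log_2(3n)\rceil$ and $T:=3+2400\,\ell K/n$.
\end{thm}

\begin{proof}
Let $\hat x^k:=\frac1n\sum_i(\bar x_i-z_i^k)$. The columns of $W_k$ sum to one,
so by induction the mean of $\bx^k$ is $\hat x^{k-1}$. For $k\geq1$, put
\begin{gather*}
r_i^k:=\|x_i^k-p_i^k\|,\qquad
Q_k:=\frac1n\sum_iw_i^k(r_i^k)^2,\qquad
\lambda_k:=\frac1n\sum_id_i^k,\\
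e_k:=\max_i\|x_i^k-\hat x^{k-1}\|,\qquad \mu_k:=e_k+\lambda_k .
\end{gather*}
Assumption \ref{ass:mix} gives
$\frac34\lambda_k\leq\bar d_i^{\,k+1}\leq\frac54\lambda_k$. With the
Cauchy--Schwarz inequality, this yields
\begin{equation}\label{eq:weights}
w_i^k\geq\frac13,\qquad\sum_iw_i^k\leq\frac{7n}9,\qquad\lambda_k^2\leq Q_k .
\end{equation}
We have $\|\hat x^k-\hat x^{k-1}\|\leq\lambda_k$ and
\[
x_i^{k+1}-\hat x^k=\sum_j\Big([W_{k+1}]_{ij}-\frac1n\Big)
\big(x_j^k-\hat x^{k-1}-\Delta_j^k\big).
\]
Therefore
\begin{equation}\label{eq:track}
e_{k+1}\leq\tfrac14\mu_k,\qquad
\|\hat x^k-x_i^k\|\leq\mu_k,\qquad
\|x_i^{k+1}-x_i^k\|\leq2\mu_k .
\end{equation}

\textbf{Step 1: A decreasing quantity.}
Since $p_i^k\in\partial f_i^*(z_i^k)$, formula \eqref{eq:Phi2} gives
\begin{equation}\label{eq:desc}
\begin{split}
\Phi(\bz^{k-1})-\Phi(\bz^k)
&\geq\sum_i\ip{\hat x^{k-1}-p_i^k}{\Delta_i^k}
-\frac n2\|\hat x^k-\hat x^{k-1}\|^2\\
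&\geq n\big(Q_k-e_k\lambda_k-\tfrac12\lambda_k^2\big)
\geq n\big(\tfrac14Q_k-e_k^2\big).
\end{split}
\end{equation}
The last step uses $e_k\lambda_k\leq e_k^2+\frac14\lambda_k^2$ and
\eqref{eq:weights}. Define $\Psi_k:=\Phi(\bz^k)+\frac43ne_{k+1}^2$. By
\eqref{eq:weights} and \eqref{eq:track},
$e_{k+1}^2\leq\frac18(e_k^2+Q_k)$. Hence
\begin{equation}\label{eq:lyap}
\Psi_{k-1}-\Psi_k\geq\frac n{12}(Q_k+e_k^2)\geq\frac n{24}\mu_k^2 .
\end{equation}
Assumption \ref{ass:mix} also gives
$ne_1^2\leq\frac1{16}\sum_i\|\bar x_i-\hat x^0\|^2$, so $\Psi_0\leq v(0)$ by
\eqref{eq:init}. Finally,
\begin{equation}\label{eq:primal}
\|x_i^{k+1}-x^*\|^2\leq2e_{k+1}^2+2\|\hat x^k-x^*\|^2\leq\frac4n\Psi_k .
\end{equation}

\textbf{Step 2: Residuals grow slowly.}
Monotonicity of $\partial f_i$ gives
$\ip{x_i^{k+1}-p_i^{k+1}}{p_i^{k+1}-p_i^k}\geq0$, whatever the weights are. So
by \eqref{eq:track},
\begin{equation}\label{eq:persist}
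r_i^{k+1}\leq\|x_i^{k+1}-p_i^k\|\leq r_i^k+2\mu_k .
\end{equation}

\textbf{Step 3: Every residual was recently small.}
Suppose $r_i^j>8\lambda_j$. Then $d_i^j>0$, so $\lambda_j>0$, and
\[
w_i^{j+1}\geq\frac13\cdot\frac{w_i^jr_i^j}{\frac54\lambda_j}\geq2w_i^j .
\]
Let $k\geq\ell$ and $I:=\{k-\ell+1,\dots,k\}$. If $r_i^j>8\lambda_j$ held for
all $j\in I$, we would get $w_i^{k+1}\geq2^\ell/3\geq n$, which contradicts
\eqref{eq:weights}. So for each $i$ there is a $j\in I$ with
$r_i^j\leq8\lambda_j$. By \eqref{eq:track} and \eqref{eq:persist},
\begin{equation}\label{eq:max}
\|\hat x^k-p_i^k\|\leq\mu_k+8\lambda_j+2\sum_{t=j}^{k-1}\mu_t
\leq10\sum_{t\in I}\mu_t .
\end{equation}
The right side does not depend on $i$.

\textbf{Step 4: Conclusion.}
Under Assumption \ref{ass:stable} we have $\Phi(\bz^k)\leq\Psi_0\leq M$.
Combining Lemma \ref{lem:gap} with \eqref{eq:max}, \eqref{eq:track} and
\eqref{eq:lyap} gives
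\begin{equation}\label{eq:close}
\Psi_k\leq100K\ell\sum_{t\in I}\mu_t^2+\frac n{12}\mu_k^2
\leq(T-1)(\Psi_{k-\ell}-\Psi_k).
\end{equation}
Thus $\Psi_k\leq(1-1/T)\Psi_{k-\ell}$, and \eqref{eq:rate} follows from
\eqref{eq:primal}.

Without Assumption \ref{ass:stable}, we argue as in \cite{BD86}. By
\eqref{eq:lyap}, $\sum_k\mu_k^2<\infty$, so
$\sum_i\|z_i^k\|\leq n\sum_{t\leq k}\lambda_t=O(\sqrt k)$. Put
$h_i^k:=\hat x^k-p_i^k$. By \eqref{eq:max},
$\sum_k\|\bh^k\|_\infty^2<\infty$, so $\sqrt k\,\|\bh^k\|_\infty\to0$ along a
subsequence. Along it, $\ip{\bz^k}{\bh^k}\to0$. The identity in Lemma
\ref{lem:gap} and the lower semicontinuity of $v$ then give $\Phi(\bz^k)\to0$
along that subsequence. Since $e_k\to0$ and $\Psi_k$ is nonincreasing,
$\Psi_k\to0$. Now apply \eqref{eq:primal}.
\end{proof}

For the original algorithm, the ratio $K/n$ is multiplied by $n\cR$.

\begin{thm}[Original algorithm, upper bound]\label{thm:upper}
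Suppose Assumptions \ref{ass:stable} and \ref{ass:round} hold. After $k$ rounds
of Algorithm \ref{alg:plain},
\[
\frac1n\sum_i\|x_i-x^*\|^2\leq\frac{2M}n
\Big(1-\frac1{1+2b^2\cR(n+6K)}\Big)^k .
\]
\end{thm}

\begin{proof}
The steps preserve $\sum_i(x_i+z_i)$, so $\hat x$ is the mean of $\bx$. Let
$F:=\Phi(\bz)+\frac12\sum_i\|x_i-\hat x\|^2$. By \eqref{eq:Phi},
$F\geq\frac12\sum_i\|x_i-x^*\|^2$, and initially $F\leq M$ by \eqref{eq:init}.
By \eqref{eq:Phi2}, $F$ equals $\frac12\|\bx\|^2+\sum_if_i^*(z_i)$ up to a
constant.

A step from $\bx$ to $\bx'$ lowers $F$ by at least $\frac12\|\bx-\bx'\|^2$. For
an edge, this is Pythagoras' theorem. For a vertex, it follows from
$f_i^*(z_i)-f_i^*(z_i')\geq\ip{x_i'}{z_i-z_i'}=\ip{x_i'}{x_i'-x_i}$.

Let $F_k$ be the value after round $k$, and let $\cE_k$ be as in Lemma
\ref{lem:round}. That lemma gives $\|x_i-\hat x\|^2\leq2b^2\cR\cE_k$ and
$\|\hat x-p_i\|^2\leq6b^2\cR\cE_k$. So Lemma \ref{lem:gap} yields
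\[
F_k\leq b^2\cR(n+6K)\cE_k\leq2b^2\cR(n+6K)(F_{k-1}-F_k).\qedhere
\]
\end{proof}

The factor $n\cR$ cannot be avoided, even after a random translation.

\begin{thm}[Original algorithm, lower bound]\label{thm:lower}
Let $G$ be any connected graph with $n\geq2$, let $m\geq2$, and suppose
$0<\sigma\leq R/8$ and $0<\eta\leq b^{-3/2}/110$. Take all $\bar x_i=0$. There
are closed convex sets $C_i\subset\R^m$ for which a $\sigma$-translation $\ba$
has the following two properties with probability at least $\eta$. First,
$v(\ba)\leq nR^2/2$. Second, every run of Algorithm \ref{alg:plain} on the
translated problem that obeys Assumption \ref{ass:round} satisfies, after any
number $k$ of rounds,
\[
\frac1n\sum_i\|x_i-x^*\|^2\geq\frac{R^2}{20}
\exp\Big(-\frac{Cb\,\sigma^2\eta^2}{n\cR R^2}\,k\Big).
\]
\end{thm}

\begin{proof}
By taking products with $\R^{m-2}$, we may assume $m=2$. Label the agents so
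that the resistance between $1$ and $2$ is $\cR$. There is then a
$\phi:V\to[-1,1]$ with $\phi_1=1$, $\phi_2=-1$ and
$\sum_{ij\in E}(\phi_i-\phi_j)^2=4/\cR$. Put
$\theta:=16\sigma\eta/R\leq b^{-3/2}/55$. Let $C_1$ and $C_2$ be the lines
spanned by $(1,\theta)$ and $(1,-\theta)$, and let $C_i=\R^2$ otherwise.

\textbf{Step 1: The event.}
The translated lines meet at $x^*=(X,Y)$, where $\theta X$ and $Y$ are
independent centered Gaussians of variance $\sigma^2(1+\theta^2)/2$. Consider
the event
\[
R/2\leq|X|\leq3R/4,\qquad|Y|\leq R/8 .
\]
The first condition asks $\theta X$ to lie in a set of length $8\sigma\eta$
within one standard deviation of $0$, where its density is at least
$0.24/\sigma$. The second has probability at least $2/3$. So the event has
probability at least $\eta$. On it, $v(\ba)=\frac n2\|x^*\|^2\leq nR^2/2$.

\textbf{Step 2: An almost conserved quantity.}
Let $\be^k:=(x_i-x^*)_{i\in V}$ after round $k$. Each $z_i$ stays orthogonal to
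$C_i$, so every step projects the error orthogonally onto a subspace. Hence
$\cE_k=\|\be^{k-1}\|^2-\|\be^k\|^2$.

Let $u_i:=(1,\theta\phi_i)\in C_i$ and $P_k:=\ip{\bu}{\be^k}/\|\bu\|$. Vertex
steps do not change the inner product of $\bu$ with the error. An edge step
that moves $x_i$ by $y$ and $x_j$ by $-y$ changes it by at most
$\theta|\phi_i-\phi_j|\,\|y\|$, and contributes $2\|y\|^2$ to $\cE_k$. Each
edge is used at most $b$ times in a round, and $\|\bu\|^2\geq n$. So
\begin{equation}\label{eq:slow}
|P_k-P_{k-1}|\leq\zeta\sqrt{\cE_k},\qquad\zeta^2:=\frac{2b\theta^2}{n\cR}.
\end{equation}

By Lemma \ref{lem:round}, some point $s(1,\theta)\in C_1$ lies within
$\epsilon:=3b\sqrt{\cR\cE_k}$ of every $e_i^k$. Then
$|s|\leq\epsilon+\|\be^k\|/\sqrt n$ and
$\|e_i^k-su_i\|\leq\epsilon+2\theta|s|$. Therefore
\begin{equation}\label{eq:fast}
\sqrt{\|\be^k\|^2-P_k^2}\leq\|\be^k-s\bu\|
\leq4b\sqrt{n\cR\cE_k}+\tfrac14\|\be^k\| .
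\end{equation}

\textbf{Step 3: $\|\be^k\|^2\leq2P_k^2$ for all $k$.}
On our event, $|P_0|\geq0.95\sqrt n\,|X|$ and
$\|\be^0\|^2\leq\frac{17}{16}nX^2$, so the claim holds for $k=0$. Suppose that
it fails for the first time at $k$. Then the left side of \eqref{eq:fast}
exceeds $\|\be^k\|/\sqrt2$. So $\|\be^k\|^2\leq80b^2n\cR\cE_k$, and hence
$\|\be^{k-1}\|^2\leq81b^2n\cR\cE_k$. By \eqref{eq:slow},
\[
P_{k-1}^2-P_k^2\leq2\|\be^{k-1}\|\zeta\sqrt{\cE_k}
\leq18\sqrt2\,b^{3/2}\theta\,\cE_k\leq\tfrac12\cE_k .
\]
This gives $2P_k^2\geq\|\be^{k-1}\|^2-\cE_k=\|\be^k\|^2$, a contradiction.

\textbf{Step 4: Conclusion.}
Let $j_0:=\lfloor1/(8\zeta^2)\rfloor$. Since $8\zeta^2\leq1$, we have
$j_0\geq1/(16\zeta^2)$. For $j\leq j_0$, Step 3 and \eqref{eq:slow} give
\[
|P_{k+j}-P_k|\leq\zeta\sqrt j\,\|\be^k\|\leq\zeta\sqrt{2j}\,|P_k|
\leq\tfrac12|P_k| .
\]
Hence
$\|\be^k\|^2\geq P_0^2\,4^{-\lceil k/j_0\rceil}\geq\frac{nR^2}{20}4^{-k/j_0}$.
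Substituting the values of $\zeta$ and $\theta$ completes the proof.
\end{proof}

\section{Lifting Assumption \ref{ass:stable}}\label{sec:lift}

We now show that a random translation supplies Assumption \ref{ass:stable},
with a ratio $K/M$ that depends only logarithmically on $n$. Put
\[
\Lambda:=\min\{n,m+2\}^2\,(m+\log n)\,\log^2(nm+1).
\]

\begin{thm}\label{thm:smooth}
In \eqref{eq:v}, let $q:\R^m\to[0,\infty)$ be any coercive convex function. Fix
$M>0$ and $\eta\in(0,1)$, and let $\ba$ be a $\sigma$-translation. With
probability at least $1-\eta$, either $v(\ba)>M$, or $v(\ba+\cdot)$ satisfies
Assumption \ref{ass:stable} with this $M$ and with
$K=C\Lambda M/(\sigma\eta)^2$.
\end{thm}

Converting a Euclidean estimate directly to the maximum norm would lose a
factor of $n$, which is all that Algorithm \ref{alg:new} gains. The following
inequality avoids this loss. Write $\bh^{[j]}$ for the vector that agrees with
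$\bh$ in block $j$ and is zero elsewhere.

\begin{lem}[Decoupling]\label{lem:helly}
Let $\varphi_0:\R^d\to[0,\infty]$ and
$\varphi_i:\R^d\times\R^m\to[0,\infty]$, $1\leq i\leq n$, be convex functions
that vanish at the origin. Define
\[
\beta(\bh):=\inf_{\xi\in\R^d}\ \varphi_0(\xi)+\sum_{i=1}^n\varphi_i(\xi,h_i),
\qquad s:=\min\{n,d+1\}.
\]
Then $\beta(\bh)\leq\frac1s\sum_{j=1}^n\beta(s\bh^{[j]})$.
\end{lem}

\begin{proof}
If $s=n$, this is the convexity of $\beta$. Let $s=d+1$, and assume that the
right side is finite. To treat all indices alike, write
$\varphi_0(\xi,0):=\varphi_0(\xi)$ and $h_0=h_0^{[j]}:=0$. Choose
$\xi_1,\dots,\xi_n$ such that the numbers
\[
t_i:=\frac1s\sum_{j=1}^n\varphi_i\big(\xi_j,sh_i^{[j]}\big),\qquad0\leq i\leq n,
\]
are finite. Consider the convex sets
$D_i:=\{\xi\in\R^d:\varphi_i(\xi,h_i)\leq t_i\}$.

Let $I\subset\{0,\dots,n\}$ have at most $s$ elements. Put
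$J:=I\setminus\{0\}$ and $\xi_J:=\frac1s\sum_{j\in J}\xi_j$. For $i\in I$,
\[
(\xi_J,h_i)=\sum_{j\in J}\frac1s\big(\xi_j,sh_i^{[j]}\big)
+\Big(1-\frac{|J|}s\Big)(0,0).
\]
Since $\varphi_i$ is convex, nonnegative and zero at the origin, it follows
that $\xi_J\in D_i$. So any $d+1$ of the sets $D_i$ meet. By Helly's theorem
they all have a common point. Evaluating at that point gives
\[
\beta(\bh)\leq\sum_{i=0}^nt_i
=\frac1s\sum_{j=1}^n\sum_{i=0}^n\varphi_i\big(\xi_j,sh_i^{[j]}\big).
\]
Now take the infimum over each $\xi_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
Put $N:=nm$, $s:=\min\{n,m+2\}$, $\omega:=\sqrt m+\sqrt{2\log n}$, and
\[
A:=\frac{80s\omega\log(N+1)}{\sigma\eta},\qquad L:=100AM .
\]
We first work with the Lipschitz envelope
\begin{equation}\label{eq:env}
v_L(\ba):=\min_{\bh}\ v(\ba+\bh)+L\|\bh\|_\infty .
\end{equation}
It is finite, convex and $L$-Lipschitz for $\|\cdot\|_\infty$, and
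$0\leq v_L\leq v$. Almost surely it has a gradient $\bg$ at $\ba$. Define
\[
\beta(\bh):=v_L(\ba+\bh)-v_L(\ba)-\ip{\bg}{\bh}\geq0 .
\]

\textbf{Step 1: Lemma \ref{lem:helly} applies to $\beta$.}
For $y=(x,r)\in\R^{m+1}$, let
\[
\psi_0(y):=q(x)+Lr,\qquad
\psi_i(y,a_i):=\inf\{f_i(x-a_i-h):\|h\|\leq r\}.
\]
These functions are convex, and
$v_L(\ba)=\min_y\{\psi_0(y)+\sum_i\psi_i(y,a_i)\}$. Let $y^*$ attain the
minimum. Then $(0,\bg)$ is a subgradient of the sum, as a function of both $y$
and $\ba$, at $(y^*,\ba)$.

The domains of the summands have a common interior point, obtained by taking
$r$ large. By the sum rule \cite[Theorem 23.8]{Roc70}, there are
$c_0\in\partial\psi_0(y^*)$ and $(c_i,g_i)\in\partial\psi_i(y^*,a_i)$ with
$\sum_{i=0}^nc_i=0$. Put
\[
\varphi_i(\xi,h):=\psi_i(y^*+\xi,a_i+h)-\psi_i(y^*,a_i)
-\ip{c_i}{\xi}-\ip{g_i}{h},
\]
and define $\varphi_0$ likewise. These functions satisfy the hypotheses of
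Lemma \ref{lem:helly} with $d=m+1$, and the infimum in that lemma is our
$\beta$. Hence
\begin{equation}\label{eq:decouple}
\beta(\bh)\leq\frac1s\sum_j\beta(s\bh^{[j]}).
\end{equation}

\textbf{Step 2: Curvature along the coordinates.}
Let $\alpha$ range over the $N$ scalar coordinates, and let $\chi$ be the
$N(0,\sigma^2)$ density. Freeze all coordinates except $a_\alpha$. The second
derivative of $v_L$ in the remaining variable is a nonnegative measure
$\nu_\alpha$ on $\R$. Define
\[
\Theta_\alpha:=\sup_{I\ni a_\alpha}
\frac{\int_I\chi\,d\nu_\alpha}{\int_I\chi(t)\,dt},
\]
where $I$ ranges over bounded open intervals. A finite family of intervals has
a subfamily with the same union that covers no point more than twice. This
gives the usual maximal inequality: conditionally on the other coordinates,
$\Theta_\alpha>t$ has probability at most $\frac2t\int\chi\,d\nu_\alpha$.
Integrating by parts and taking expectations, we get
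\[
\mathbb P(\Theta_\alpha>t)\leq\frac{2k_\alpha}t,\qquad
k_\alpha:=\sigma^{-2}\,\mathbb E\big[a_\alpha\,\partial_\alpha v_L(\ba)\big]
\geq0 .
\]
Gaussian concentration gives $\mathbb E\|\ba\|_\infty\leq\sigma\omega$, so
\[
\sum_\alpha k_\alpha=\sigma^{-2}\,\mathbb E\ip{\nabla v_L(\ba)}{\ba}
\leq L\omega/\sigma .
\]

Take $t:=4L\omega\log(N+1)/(\sigma\eta)$ and
$Z_\alpha:=\min\{(\Theta_\alpha-t/N)_+,t\}$. Integrating the tail bound from
$t/N$ to $t+t/N$ gives $\mathbb EZ_\alpha\leq2k_\alpha\log(N+1)$. If
$\sum_\alpha\Theta_\alpha>2t$, then $\sum_\alpha Z_\alpha\geq t$. By Markov's
inequality, this has probability at most $\eta/2$.

Let $B:=\sqrt{2\log(4N/\eta)}$, and note that $1\leq B\leq3\log(N+1)/\eta$. A
union bound shows that $\max_\alpha|a_\alpha|>\sigma B$ has probability at most
$\eta/2$. So with probability at least $1-\eta$,
\begin{equation}\label{eq:event}
\sum_\alpha\Theta_\alpha\leq2t=\frac{AL}{10s},\qquad
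\max_\alpha|a_\alpha|\leq\sigma B .
\end{equation}
We assume \eqref{eq:event} from now on.

\textbf{Step 3: $\beta(\bh)\leq AL\|\bh\|_\infty^2$ for all $\bh$.}
Let $\rho:=\sigma/B$, let $\mathbf 1_\alpha$ be a coordinate vector, and let
$|\tau|\leq\rho$. On the closed interval $I$ between $a_\alpha$ and
$a_\alpha+\tau$, the density $\chi$ varies by a factor of at most $e^{3/2}<5$.
Approximating $I$ by open intervals gives
\[
\beta(\tau\mathbf 1_\alpha)\leq|\tau|\,\nu_\alpha(I)\leq5\Theta_\alpha\tau^2 .
\]

Next let $\mathbf y\neq0$ be supported on block $j$, with
$2\sqrt m\,\|\mathbf y\|\leq\rho$. With $\alpha$ and $\alpha'$ ranging over
that block, put
\[
S_j:=\sum_\alpha\Theta_\alpha,\qquad
\pi_\alpha:=\frac12\Big(\frac{\Theta_\alpha}{S_j}
+\frac{|y_\alpha|}{\sum_{\alpha'}|y_{\alpha'}|}\Big),
\]
where the first ratio is read as $1/m$ if $S_j=0$. Omit the indices with
$\pi_\alpha=0$. Then $\mathbf y$ is the convex combination, with coefficients
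$\pi_\alpha$, of the vectors $(y_\alpha/\pi_\alpha)\mathbf 1_\alpha$. Each of
these has norm at most $\rho$. So
\[
\beta(\mathbf y)\leq\sum_\alpha5\Theta_\alpha y_\alpha^2/\pi_\alpha
\leq10S_j\|\mathbf y\|^2 .
\]

If $\|\bh\|_\infty\leq\rho/(2s\sqrt m)$, then \eqref{eq:decouple} and
\eqref{eq:event} give
\[
\beta(\bh)\leq10s\sum_jS_j\|h_j\|^2\leq AL\|\bh\|_\infty^2 .
\]
For larger $\bh$, the Lipschitz property and the bound on $B$ give
\[
\beta(\bh)\leq2L\|\bh\|_\infty\leq\frac{4s\sqrt m\,B}{\sigma}L\|\bh\|_\infty^2
\leq AL\|\bh\|_\infty^2 .
\]

\textbf{Step 4: Removing the envelope.}
Suppose $v(\ba)\leq M$. Let $r_0:=1/(10A)$, so that $ALr_0^2=M$. For
$\|\bh\|_\infty\leq r_0$, Step 3 gives
$0\leq v_L(\ba-\bh)\leq2M-\ip{\bg}{\bh}$. Using Step 3 again,
\[
0\leq v_L(\ba+\bh)\leq M+4M+4M=9M\quad\text{for }\|\bh\|_\infty\leq2r_0 .
\]
Let $\|\ba'-\ba\|_\infty\leq r_0$ and $\bg'\in\partial v_L(\ba')$. The last
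display implies that
\[
|\ip{\bg'}{\bh}|\leq9M\|\bh\|_\infty/r_0=0.9L\|\bh\|_\infty
\quad\text{for all }\bh .
\]
If $\bh$ attains the minimum \eqref{eq:env} at $\ba'$, then
\[
v_L(\ba')\geq v_L(\ba'+\bh)+L\|\bh\|_\infty\geq v_L(\ba')+0.1L\|\bh\|_\infty .
\]
So $\bh=0$, and $v(\ba')=v_L(\ba')$.

Finally, let $K:=4AL=400A^2M$. If $K\|\bh\|_\infty^2\leq M$, then
$\|2\bh\|_\infty\leq r_0$, and
\[
v(\ba)+v(\ba+2\bh)-2v(\ba+\bh)=\beta(2\bh)-2\beta(\bh)\leq K\|\bh\|_\infty^2 .
\]
We have $K\leq C\Lambda M/(\sigma\eta)^2$, and Assumption \ref{ass:stable}
remains true when $K$ is increased.
\end{proof}

\begin{cor}\label{cor:main}
Let the $f_i:\R^m\to[0,\infty]$ be arbitrary proper closed convex functions.
Let $0<\sigma\leq R$ and $\eta\in(0,1)$, and put
$H:=\Lambda R^2/(\sigma\eta)^2$. With probability at least $1-\eta$ over a
$\sigma$-translation $\ba$, either $v(\ba)>nR^2/2$, or the following hold for
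the translated problem and all $\varepsilon\in(0,\frac12)$.
\begin{enumerate}
\item Every run of Algorithm \ref{alg:plain} under Assumption \ref{ass:round}
has $\frac1n\sum_i\|x_i-x^*\|^2\leq\varepsilon^2R^2$ after
$Cb^2\,n\cR\,H\log(1/\varepsilon)$ rounds.
\item Every run of Algorithm \ref{alg:new} under Assumption \ref{ass:mix} has
$\max_i\|x_i^k-x^*\|\leq\varepsilon R$ after $CH\log^2n\,\log(1/\varepsilon)$
phases. With the averaging of Remark \ref{rem:phase}, these phases take
$Cb^2\gamma^{-1}H\log^3n\,\log(1/\varepsilon)$ rounds.
\end{enumerate}
\end{cor}

\begin{proof}
Apply Theorem \ref{thm:smooth} with $M=nR^2/2$, which gives $K/n\leq CH$. Note
that $H\geq1$, and use Theorems \ref{thm:upper} and \ref{thm:main}.
\end{proof}

\begin{rem}
Suppose that all $\bar x_i=\bar x$, and that the untranslated sets contain a
common ball whose center is within $R$ of $\bar x$ and whose radius is at least
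$\sigma(\sqrt m+\sqrt{2\log(n/\eta)})$. With probability at least $1-\eta$, the
center lies in every translate. The two conclusions of Corollary
\ref{cor:main} then hold with probability at least $1-2\eta$. On the other
hand, the corollary says nothing about families whose intersection is destroyed
by almost every translation.
\end{rem}

\section{Lifting the restriction to quadratic objectives}

We end with the application to constrained optimization suggested in
\cite{Pan18b}. Consider
\begin{equation}\label{eq:P2}
\min_{x\in\R^m}\ \sum_{i\in V}\big[J_i(x)+f_i(x)\big],
\end{equation}
where each $J_i$ is strongly convex with Lipschitz gradient. After scaling the
problem, we may assume that each $J_i$ is $2$-strongly convex with a
$(\kappa+1)$-Lipschitz gradient, where $\kappa\geq1$. Agent $i$ picks any
$y_i^0$ and sets $\bar x_i:=y_i^0-\nabla J_i(y_i^0)$. Up to an additive
constant,
\[
J_i=\tfrac12\|\cdot-\bar x_i\|^2+g_i,
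\]
where $g_i$ is $1$-strongly convex, has a $\kappa$-Lipschitz gradient, and has
minimum value $0$ at $y_i^0$. In this section, $v$ is defined by \eqref{eq:v}
with $q:=\sum_i[\frac12\|\cdot-\bar x_i\|^2+g_i]$.

We handle $g_i$ by a gradient step of the kind used in \cite{LZ18}, combined
with gradient tracking \cite{NOS17}. In phase $k$ of Algorithm \ref{alg:new},
agent $i$ also computes
\[
y_i^k=y_i^{k-1}+\frac{x_i^k-y_i^{k-1}}{1+5\kappa},\qquad
\Gamma_i^k=\nabla g_i(y_i^k)-\nabla g_i(y_i^{k-1}).
\]
It now sets $d_i^k=\|\Delta_i^k\|+\|\Gamma_i^k\|$, and the next phase begins
with $\bx^{k+1}=W_{k+1}(\bx^k-\boldsymbol{\Delta}^k-\boldsymbol{\Gamma}^k)$.
Each phase uses one gradient and one proximal map per agent.

\begin{thm}\label{thm:grad}
Under Assumptions \ref{ass:stable} and \ref{ass:mix}, this algorithm satisfies
\eqref{eq:rate} for the solution $x^*$ of \eqref{eq:P2}, with
\[
T=3+168\kappa^2+2400\,\ell K/n .
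\]
Consequently, let $R,\sigma,\eta,H$ be as in Corollary \ref{cor:main}, and
apply a $\sigma$-translation $\ba$ to the $f_i$ only. With probability at least
$1-\eta$, either $v(\ba)>nR^2/2$, or for all $\varepsilon\in(0,\frac12)$ every
agent is within $\varepsilon R$ of the solution of the translated problem after
\[
C\big(\kappa^2\log n+H\log^2n\big)\log(1/\varepsilon)\quad\text{phases.}
\]
\end{thm}

\begin{proof}
Regard $u_i:=\nabla g_i(y_i)$ as a second dual variable, initially zero. Put
$\hat x:=\frac1n\sum_i(\bar x_i-z_i-u_i)$, and add
$\sum_i[g_i(x^*)+g_i^*(u_i)-\ip{u_i}{x^*}]$ to $\Phi$. Then \eqref{eq:Phi2}
gains the term $\sum_ig_i^*(u_i)$, and \eqref{eq:init} still holds because
$g_i^*(0)=0$. We follow the proof of Theorem \ref{thm:main}.

Let $Q_k':=\frac1n\sum_i\ip{x_i^k-y_i^k}{\Gamma_i^k}$. Since
$x_i^k-y_i^k=5\kappa(y_i^k-y_i^{k-1})$, cocoercivity and strong monotonicity of
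$\nabla g_i$ give
\begin{equation}\label{eq:Qprime}
nQ_k'\geq5\sum_i\|\Gamma_i^k\|^2,\qquad
nQ_k'\geq\frac1{5\kappa}\sum_i\|x_i^k-y_i^k\|^2 .
\end{equation}
The bounds on the weights in \eqref{eq:weights} are unchanged, so
\[
\lambda_k\leq\sqrt{7Q_k/9}+\sqrt{Q_k'/5}\leq\sqrt{Q_k+Q_k'} .
\]
The estimates \eqref{eq:track} hold with the new $\lambda_k$. Because
$y_i^k\in\partial g_i^*(u_i^k)$, the first line of \eqref{eq:desc} gains the
term $\sum_i\ip{\hat x^{k-1}-y_i^k}{\Gamma_i^k}$. Therefore \eqref{eq:desc} and
\eqref{eq:lyap} hold with $Q_k+Q_k'$ in place of $Q_k$. Steps 2 and 3 are
unchanged, as $d_i^k\geq w_i^kr_i^k$.

It remains to adapt Lemma \ref{lem:gap}. The dual value is now
\[
D=\min_x\sum_i\Big[\tfrac12\|x-\bar x_i\|^2+\ip{z_i+u_i}{x}\Big]
-\sum_i\big[f_i^*(z_i)+g_i^*(u_i)\big].
\]
As before, $\Phi=v(0)-D$, and \eqref{eq:weak} holds. Taking $x=\hat x$ in
\eqref{eq:v} gives
\begin{align*}
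v(\bh)&\leq D-\ip{\bz}{\bh}
+\sum_i\big[g_i(\hat x)-g_i(y_i)-\ip{u_i}{\hat x-y_i}\big]\\
&\leq D-\ip{\bz}{\bh}+\frac\kappa2\sum_i\|\hat x-y_i\|^2 .
\end{align*}
The argument of Lemma \ref{lem:gap} thus yields
$\Phi\leq K\|\bh\|_\infty^2+\kappa\sum_i\|\hat x-y_i\|^2$. By \eqref{eq:track},
\eqref{eq:Qprime} and the new form of \eqref{eq:lyap},
\[
\sum_i\|\hat x^k-y_i^k\|^2\leq2n\mu_k^2+10\kappa nQ_k'
\leq(48+120\kappa)(\Psi_{k-1}-\Psi_k).
\]
So the factor $T-1$ in \eqref{eq:close} increases by at most $168\kappa^2$.
This proves the first claim. The second follows from Theorem \ref{thm:smooth}
with $M=nR^2/2$.
\end{proof}

\end{document}
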